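# Approximating the Rectilinear Minimum Bends Traveling Salesman Problem in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The rectilinear minimum bends traveling salesman problem asks for an axis-parallel tour that passes through a given set of points and turns as few times as possible. Stein and Wagner gave a 2-approximation algorithm in the plane, based on covering the points by axis-parallel lines. In $d$ dimensions, the best published ratio that we know of is of order $d^2$, and we know of no lower bound that grows with $d$.

In this paper we determine the best possible ratio up to an additive $O(\log d)$, assuming NP $\neq$ RP. We give a deterministic $(d/2+O(\log d))$-approximation algorithm. We also show that, for each fixed $d\ge4$, no polynomial time algorithm achieves a constant ratio below $d/2-1+1/(2d)$ unless NP $=$ RP. If the Unique Games Conjecture is assumed as well, the lower bound becomes $d/2$, for each fixed $d\ge 3$.

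The same lower bounds hold for covering points by axis-parallel lines. Under both assumptions, the best ratio for that problem is therefore exactly $d/2$. The algorithm uses stable matchings to patch lines into paths at a cost of about one bend per line. The lower bounds use a dense model argument to simulate an arbitrary $d$-partite hypergraph by points in $d$ dimensions.

## 1 Introduction

For a machine that moves along one axis at a time, changing axes can cost much more than traveling. Stein and Wagner [20] modeled this by the *rectilinear minimum bends traveling salesman problem*, in which an axis-parallel tour is charged only for its turns. Their 2-approximation algorithm for the plane has two steps. It first finds a minimum *line cover* of the points, which is a bipartite vertex cover problem. It then patches the lines into a tour, paying two bends per line. For points with distinct coordinates they patch more carefully, and pay one bend per line plus a constant.

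Both steps become harder in $d$ dimensions. Line cover is NP-hard already for $d=3$ [16]. It has a $(d-1)$-approximation [11], and Lovász's rounding for $d$-partite hypergraphs [18] gives the ratio $d/2$. Moving from one line to another can take about $d$ bends. Multiplying the two losses gives a ratio of order $d^2$, which is what Bereg, Bose, Dumitrescu, Hurtado and Valtr [4] obtain for covering paths. On the negative side, Jiang [17] proved the tour problem NP-hard for $d=10$, and Chitturi and Pai [5] did so for $d=4$. These results leave open whether the ratio must grow with $d$ at all.

In this paper we show that the loss in the first step is necessary, under standard assumptions, and that almost nothing need be lost in the second.

Our first result is a deterministic $(d/2+O(\log d))$-approximation algorithm (Theorem 3.5). It runs in polynomial time even when $d$ is part of the input. Some ratio linear in $d$ can be obtained from familiar ideas. Arkin et al. [3] combine a cover with a connecting structure in their work on milling with turn costs, and Fekete and Krupke [10] round linear programs for related problems. To reach the coefficient $1/2$, however, almost every segment of the tour must lie on its own line of the cover. We cannot afford even one connecting segment per line.

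We therefore choose a slightly larger cover, in which points lie on several lines, and let two lines meet by cutting off their ends. A stable matching selects the cuts so that no point loses more than one line in a round. Stable matchings have been used before to splice paths in graphs [6, 9]. We need the non-bipartite version due to Tan [21].

Our second result is a lower bound that matches this up to the $O(\log d)$ term (Theorem 5.3). For fixed $d\ge4$, no constant ratio below $d/2-1+1/(2d)$ is possible unless NP $=$ RP. If the Unique Games Conjecture also holds, no constant ratio below $d/2$ is possible, for any fixed $d\ge3$.

Guruswami, Sachdeva and Saket [14] proved these bounds for vertex cover in $d$-partite hypergraphs. The difficulty is that for $d\geq 3$ the hypergraphs formed by points and axis-parallel lines are very special. We show that they nevertheless simulate all $d$-partite hypergraphs, with an arbitrarily small loss. The proof adapts the dense model method of Green and Tao [13], in the minimax form found by Gowers [12] and by Reingold, Trevisan, Tulsiani and Vadhan [19]. Versions for random sets and for hypergraphs appear in [8] and [7]. We need polynomial bounds, so we prove the version that we use.

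The simulation also applies to the *algorithmic hypergraph Turán problem*. Here one is given a $d$-uniform hypergraph, and seeks the fewest $(d-1)$-sets such that each edge contains one of them. Guruswami and Sandeep [15] gave a $(d/2+O(\sqrt{d\log d}))$-approximation. We show that their leading term is optimal unless NP $=$ RP (Corollary 5.4).

Our results concern the dependence on $d$. The constant in the $O(\log d)$ term is large, and we do not improve the ratio in the plane.

## 2 Preliminaries

In this section we define three problems and record how to close a sequence of paths into a tour.

All lines and segments are parallel to a coordinate axis. We write $[m]=\{1,\dots,m\}$ and let $e_1,\dots,e_d$ be the unit coordinate vectors, where $d\ge2$. A $\rho$-approximation algorithm runs in polynomial time and returns a solution of value at most $\rho$ times the optimum.

**Definition 2.1 (Paths and tours)** *A path is a polygonal chain whose segments, called links, have positive length, and in which consecutive links are perpendicular. A single point is a path with no links. A tour is a closed path whose last link is perpendicular to its first.*

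Paths and tours may cross or overlap themselves. A tour has as many bends as links.

**Definition 2.2 (Rectilinear Minimum Bends TSP (□MBTSP))**
**Given:** *A finite set $P\subset\mathbb Q^d$ of at least two points.*
**Find:** *A tour containing $P$ with the fewest links. Let $\mathrm{OPT}(P)$ be this number.*

**Definition 2.3 (Rectilinear Line Cover (□LC))**
**Given:** *A finite set $P\subset\mathbb Q^d$.*
**Find:** *A smallest set of lines whose union contains $P$. Let $\mathrm{LC}(P)$ be its size.*

**Definition 2.4 ($d$-Partite Vertex Cover)**
**Given:** *A hypergraph $H$ with disjoint parts $V_1,\dots,V_d$ and a nonempty edge set $E\subseteq V_1\times\dots\times V_d$.*
**Find:** *A smallest set of vertices meeting every edge. Let $\tau(H)$ be its size.*

The lines that carry the links of a tour form a line cover, so $\mathrm{LC}(P)\le\mathrm{OPT}(P)$.

The *Hamming distance* between two points is the number of coordinates in which they differ. Points at Hamming distance $h$ are joined by a path with $h$ links.

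**Lemma 2.5** *Suppose that $q$ paths, with $b\ge1$ links in total, are ordered cyclically so that each ends where the next begins. Then some tour with at most $b+3q$ links contains them all.*

**Proof.** Drop the paths with no links and consider each remaining junction $v$. If the two links at $v$ are perpendicular, do nothing. If the second continues the first, merge them.

Otherwise we arrive at $v$ in a unit direction $u$ and leave in direction $-u$. Let $w$ be a coordinate vector perpendicular to $u$. Extend the arriving link to $v+u$, and add three links ending at $v+u+w$, $v+2u+w$ and $v+2u$. Then extend the leaving link backwards to start at $v+2u$. □

**Corollary 2.6** *Any $q$ paths with $b\geq 1$ links in total are contained in a tour with at most $b+(d+6)q$ links.*

**Proof.** Join each path to the next by a path with at most $d$ links, and apply Lemma 2.5 to the resulting $2q$ paths. □

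## 3 A $(d/2+O(\log d))$-approximation algorithm for □MBTSP

We describe the three steps of the algorithm in reverse order. Section 3.1 joins paths into a tour, at a cost per path that does not depend on $d$. Section 3.2 patches lines into paths. Section 3.3 chooses the lines.

### 3.1 Joining paths into a tour

**Definition 3.1 (Cost)** *The cost of a family of $q$ paths with $b$ links in total is $b+10q$.*

**Lemma 3.2** *(Joining Lemma) Given a family of paths of cost $\Phi$ that covers $P$, we can find in polynomial time a tour containing $P$ with at most $\Phi+2\,\mathrm{OPT}(P)$ links.*

**Proof.** Discard the paths that miss $P$. Shorten each remaining path to the portion between its first and last visits to $P$. This preserves coverage and does not increase the cost. Let $q$ paths with $b$ links remain. Call their $2q$ endpoints *terminals*, treating coincident endpoints as different terminals.

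List the terminals in an order in which an optimal tour visits them. If the arc between two consecutive terminals has $\beta$ bends in its interior, their Hamming distance is at most $\beta+1$. Hence a minimum spanning tree $T$ on the terminals has Hamming length at most $\mathrm{OPT}(P)+2q$.

Add to $T$ one *path edge* between the two terminals of each path. The resulting multigraph has an even number of vertices of odd degree. Since $T$ is a spanning tree, some subset of its edges has exactly these vertices as its vertices of odd degree. Add a second copy of that subset, and take an Euler circuit.

Replace the walk between each two successive path edges by a direct connection. By the triangle inequality, these $q$ connections have total Hamming length at most $2\,\mathrm{OPT}(P)+4q$. Realize them as paths. Lemma 2.5, applied to all $2q$ paths, gives a tour with at most $b+2\,\mathrm{OPT}(P)+4q+6q$ links. □

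### 3.2 Patching lines by stable matchings

If each of $N$ lines is made into a separate path, the cost can be $11N$. We now bring the cost close to $N$, provided that we need only cover points that lie on several of the lines.

We use the following theorem of Tan [21], in the formulation of [1].

**Theorem 3.3** *(Tan) Let $G$ be a finite simple graph in which each vertex strictly ranks its incident edges. One can find in polynomial time edge weights in $\{0,\frac12,1\}$ such that:*

1. *The total weight at each vertex is at most 1.*
2. *Each edge $e$ has an endpoint $v$ at which the edges that $v$ ranks at least as highly as $e$ have total weight 1.*

The *support* is the graph on all vertices of $G$ formed by the edges of positive weight. Each of its components is an isolated vertex, a single edge of weight 1, or a cycle of edges of weight $\frac12$.

To see this, note that the only other possibility is a path of $s\geq 1$ edges of weight $\frac12$. By property 2, each of these edges would be the lower ranked of the two support edges at some interior vertex of the path. Different edges need different vertices, and there are only $s-1$ interior vertices.

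**Lemma 3.4** *(Patching Lemma) Let $L$ be a set of $N$ lines, each meeting $P$, and let $t\ge0$ be an integer. In time polynomial in $t$ and the input size, we can find a family of paths of cost at most*
$$\bigl(1+10\,(0.9)^t\bigr)N$$
*that covers every point of $P$ lying on more than $t$ lines of $L$.*

**Proof.** We maintain a family of polygonal chains, each with at least one link. During the construction, links of length zero are allowed and are counted. Each link is assigned a line of $L$ that contains it, and no two links of the family are assigned the same line. Let $\Phi$ be the number of links plus ten times the number of chains.

Initially each line contributes one chain, namely the shortest segment containing its points of $P$. Thus $\Phi=11N$. We now perform $t$ rounds.

*One round.* Choose one end of each chain. Call this end its *tip*, and call the link at this end its *first link*. Form a graph on the chains, in which two chains are adjacent if their first links intersect. The two links lie on different lines, so they intersect in a single point.

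Each chain ranks its edges by the distance from its tip to the intersection point. Nearer points rank higher, and ties are broken arbitrarily. Apply Theorem 3.3, take a maximum matching in the support, and make the following changes simultaneously.

- For each matched pair of chains, move both tips along their first links to the intersection point, and join the two chains there.
- For each chain that is isolated in the support, delete its first link. If that was its only link, the chain disappears.
- Leave every other chain unchanged.

No link is created, and surviving links keep their assigned lines.

*Coverage.* We claim that the number of links containing any given point $p$ falls by at most one in a round. Only first links change, so suppose that $p$ lies on the first links of two different chains $A$ and $B$. It is enough to show that one of these two links keeps $p$.

The pair $AB$ is an edge whose intersection point is $p$. Property 2 holds for this edge at one of its endpoints, say $A$. Then $A$ is not isolated in the support, so its first link is not deleted. Moreover, $A$ ranks every one of its support edges at least as highly as $AB$. If the tip of $A$ moves, it therefore moves no farther than $p$. The first link of $A$ still contains $p$, which proves the claim.

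It follows that a point of $P$ on more than $t$ lines is still covered after $t$ rounds.

*Cost.* Suppose a round starts with $q$ chains. Each isolated vertex of the support lowers $\Phi$ by at least 1. Any other component, with $s\ge2$ vertices, contains $\lfloor s/2\rfloor$ matched pairs and lowers $\Phi$ by $10\lfloor s/2\rfloor\ge s$. Thus the new value $\Phi'$ is at most $\Phi-q$.

There are never more than $N$ links, so $q\ge(\Phi-N)/10$. Therefore
$$\Phi'-N\le0.9\,(\Phi-N),$$
and after $t$ rounds we have $\Phi\le N+10\,(0.9)^tN$.

Finally, suppress the links of length zero, keeping a single point for any chain that has no other links. Consecutive links now meet and lie on different lines, so they are perpendicular. The chains have become paths, they cover the same points, and the cost has not increased. □

### 3.3 The algorithm

We choose the lines by rounding the linear relaxation of □LC. It has one variable for each of the at most $d|P|$ lines that meet $P$:
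$$\text{minimize }\sum_\ell y_\ell\quad\text{subject to}\quad\sum_{\ell\ni p}y_\ell\ge1\ \ (p\in P),\qquad y\ge0. \tag{1}$$
Its value is at most $\mathrm{LC}(P)$, and hence at most $\mathrm{OPT}(P)$.

Following Lovász [18], we use one threshold for each axis. We need random thresholds $\theta_1,\dots,\theta_d$, each uniform on $[0,1]$, whose sum is always $d/2$. Draw $U$ uniformly from $[0,1)$. Split the axes into pairs, together with one triple if $d$ is odd. Give each pair the thresholds $(U,1-U)$. Give the triple the thresholds
$$(U,\ U+\tfrac12,\ 1-2U)\ \text{ if }U<\tfrac12,\qquad(U,\ U-\tfrac12,\ 2-2U)\ \text{ otherwise.}$$

The algorithm appears in Figure 1. Scaling the solution of (1) by $d/2$ would suffice for a line cover. We scale by slightly more, to obtain the redundancy that the Patching Lemma needs.

```
Function Find-Tour(P, t)
1   let y be an optimal solution of (1), and let z = (d/2 + 11t) y
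2   call a line heavy if its z-value is at least 11, and light otherwise
3   let L(U) be the set of light lines whose z-value is at least
        the threshold of their axis
4   let L be a smallest set among the sets L(U)
5   let F = PATCH(L, t)                          // Lemma 3.4
6   for all heavy lines
7       add to F a segment containing the points of P on that line
8   return JOIN(F)                               // Lemma 3.2
```

Figure 1: An approximation algorithm for □MBTSP in $d$ dimensions

**Theorem 3.5** *For every $d\ge2$ and every integer $t\ge0$, Find-Tour$(P,t)$ returns a tour containing $P$ with at most*
$$\Bigl[\bigl(\tfrac d2+11t\bigr)\bigl(1+10\,(0.9)^t\bigr)+2\Bigr]\mathrm{OPT}(P)$$
*links. With $t=\lceil10\ln d\rceil$, it is a deterministic $(d/2+O(\log d))$-approximation algorithm for □MBTSP, even when $d$ is part of the input.*

**Proof.** We first show that $F$ covers $P$. Points on heavy lines are covered in lines 6 and 7. Suppose that $p\in P$ lies on no heavy line and on at most $t$ lines of $L$. Each line of $L$ through $p$ has $z_\ell<11$. Each other line through $p$ has $z_\ell$ below the threshold of its axis. There is one line through $p$ for each axis, so
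$$\sum_{\ell\ni p}z_\ell<11t+\sum_i\theta_i=11t+\frac d2.$$
This contradicts the constraint for $p$ in (1). Hence every point on no heavy line lies on more than $t$ lines of $L$, and is covered by Lemma 3.4.

For random $U$, a light line $\ell$ belongs to $L(U)$ with probability at most $z_\ell$. Thus $|L|\le\sum_{\ell\text{ light}}z_\ell$. Each heavy line $\ell$ adds at most $11\le z_\ell$ to the cost of $F$. By Lemma 3.4, the cost of $F$ is at most
$$\bigl(1+10\,(0.9)^t\bigr)\sum_\ell z_\ell\le\bigl(1+10\,(0.9)^t\bigr)\bigl(\tfrac d2+11t\bigr)\mathrm{OPT}(P).$$
Lemma 3.2 now gives the stated bound. For $t=\lceil10\ln d\rceil$ we have $(0.9)^t\le1/d$, so the ratio is $d/2+O(\log d)$.

Each threshold is a piecewise linear function of $U$ with at most two pieces. Hence $L(U)$ changes at only $O(d|P|)$ values of $U$, and line 4 can try all the possibilities. The other steps also take polynomial time. □

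For moderate $d$ it is better to take $t=0$, which gives the ratio $11d/2+2$.

## 4 The equivalence of Rectilinear Line Cover and $d$-Partite Vertex Cover

An instance of □LC is an instance of $d$-Partite Vertex Cover, with lines as vertices and points as edges. In the plane the converse also holds, since every bipartite graph arises in this way. For $d\ge3$ this fails. For example, two lines cannot share two points. In this section we show that an approximate converse holds in every fixed dimension.

### 4.1 Coloring the lines of a grid

Fix $d\geq 3$ and a rational $\varepsilon\in(0,1)$, and let $H$ be a $d$-partite hypergraph. By adding isolated vertices, we may assume that all parts have the same size $r$, a power of two. Put
$$\delta=\frac{\varepsilon}{2d\,r^{2d-1}},\qquad s=\Bigl\lceil\frac{36}{\delta^2}\Bigr\rceil,\qquad m=\Bigl\lceil\frac{2r^2}{\delta^2}\,(sd+dr+2)\Bigr\rceil.$$
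Note that $m$ is polynomial in $r$.

Let $\Omega_i$ be the set of lines parallel to axis $i$ that meet the grid $[m]^d$. We identify such a line with its $d-1$ fixed coordinates. The line of $\Omega_i$ through $x\in[m]^d$ is then $x_{-i}$, the vector $x$ with coordinate $i$ omitted.

Give each line $\ell\in\Omega_i$ a color $c(\ell)\in V_i$, uniformly and independently. Define
$$P_H=\bigl\{x\in[m]^d:\ (c(x_{-1}),\dots,c(x_{-d}))\in E\bigr\}.$$
A vertex cover of $H$ gives a line cover of $P_H$, by taking all lines with those colors. A line cover, however, may use only part of each color class. We must show that this gains almost nothing.

Below, $\mathbb E$ denotes the uniform average of a function over its domain, and $\varphi_+=\max(\varphi,0)$. For $v\in V_i$, let $\nu_v$ be the function on $\Omega_i$ that equals $r$ on the lines of color $v$ and $0$ elsewhere.

**Definition 4.1 (Cylinder intersections and tests)** *A cylinder intersection on $\Omega_i$ is a function $\psi=\prod_{j\ne i}\psi_j$, where $\psi_j:\Omega_i\to\{0,1\}$ does not depend on coordinate $j$. A test is an average of $s$ functions, not necessarily distinct, each of which is a cylinder intersection or the negative of one.*

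**Definition 4.2 (Good coloring)** *The coloring is good if, for every $i$, every $v\in V_i$ and every test $\varphi$ on $\Omega_i$,*
$$\mathbb E[(\nu_v-1)\varphi_+]\le\delta/2.$$

The constant function 1 is a test, so a good coloring satisfies
$$\mathbb E\,\nu_v\le1+\delta/2. \tag{2}$$

**Lemma 4.3** *The coloring is good with probability at least $0.9$.*

**Proof.** There are at most $2^{(d-1)m^{d-2}}$ cylinder intersections on $\Omega_i$, and hence at most $2^{sdm^{d-2}}$ tests.

Fix $v$ and $\varphi$. The $m^{d-1}$ random variables $\nu_v(\ell)\varphi_+(\ell)$ are independent, lie in $[0,r]$, and have means $\varphi_+(\ell)$. By Hoeffding's inequality, the condition for $v$ and $\varphi$ fails with probability at most
$$\exp\Bigl(-\frac{\delta^2m^{d-1}}{2r^2}\Bigr)\le\exp\bigl(-(sd+dr+2)\,m^{d-2}\bigr).$$
Summing over the $dr$ vertices and all tests gives at most $dr\,e^{-dr-2}\le e^{-3}<0.1$. □

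### 4.2 Recovering a vertex cover

The next lemma replaces a part of a color class by a bounded function on all of $\Omega_i$. This will let us make a decision about every vertex of $H$ at a single grid point.

**Lemma 4.4** *(Dense Model Lemma) Suppose the coloring is good. Let $v\in V_i$, and let $f:\Omega_i\to\mathbb R$ satisfy $0\le f\le\nu_v$. Then there is a function $g:\Omega_i\to[0,1]$ such that $|\mathbb E[(f-g)\psi]|\le\delta$ for every cylinder intersection $\psi$.*

**Proof.** Let $K$ be the convex hull of the cylinder intersections and their negatives. By the minimax theorem,
$$\min_{0\le g\le1}\ \max_{\varphi\in K}\ \mathbb E[(f-g)\varphi]=\max_{\varphi\in K}\bigl(\mathbb E[f\varphi]-\mathbb E\,\varphi_+\bigr)\le\max_{\varphi\in K}\mathbb E[(\nu_v-1)\varphi_+].$$
It suffices to bound the last expression by $\delta$.

Write $\varphi\in K$ as a convex combination of cylinder intersections and their negatives. Sample $s$ terms independently according to the coefficients, and let $\varphi'$ be their average. For each line $\ell$, the value $\varphi'(\ell)$ has mean $\varphi(\ell)$ and variance at most $1/s$. So the mean of $|\varphi'(\ell)-\varphi(\ell)|$ is at most $s^{-1/2}\le\delta/6$.

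By (2) we have $\mathbb E[\nu_v+1]\le3$. Hence some test $\varphi'$ satisfies $\mathbb E[(\nu_v+1)|\varphi-\varphi'|]\le\delta/2$. Since $|\varphi_+-\varphi'_+|\le|\varphi-\varphi'|$ and the coloring is good,
$$\mathbb E[(\nu_v-1)\varphi_+]\le\mathbb E[(\nu_v-1)\varphi'_+]+\delta/2\le\delta.\qquad\square$$

**Lemma 4.5** *If the coloring is good and $L$ is a line cover of $P_H$, then $\tau(H)\le r|L|/m^{d-1}+\varepsilon$.*

**Proof.** We may assume that every line of $L$ meets the grid. For each vertex $v$, let $f_v$ equal $\nu_v$ on the lines outside $L$, and $0$ on the lines in $L$. Let $g_v$ be the function that Lemma 4.4 gives for $f_v$.

Every line has exactly one color, so $\sum_v(1-\mathbb E f_v)=r|L|/m^{d-1}$. Taking $\psi=1$ in Lemma 4.4, we obtain
$$\sum_v(1-\mathbb E g_v)\le\frac{r|L|}{m^{d-1}}+dr\delta. \tag{3}$$

Now fix an edge $(v_1,\dots,v_d)$. For every $x\in[m]^d$ we have $\prod_if_{v_i}(x_{-i})=0$, since otherwise $x$ would be an uncovered point of $P_H$. Replacing the factors one at a time gives
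$$\mathbb E_x\prod_ig_{v_i}(x_{-i})=\sum_{i=1}^d\mathbb E_x\Bigl[(g_{v_i}-f_{v_i})(x_{-i})\prod_{j<i}g_{v_j}(x_{-j})\prod_{j>i}f_{v_j}(x_{-j})\Bigr].$$

Consider term $i$, and fix $x_i$. The factor with index $j\ne i$ is then a function $h_j:\Omega_i\to[0,r]$ that does not depend on coordinate $j$. Write $h_j=r\int_0^1\mathbf 1[h_j>ru]\,du$. This shows that $\prod_{j\ne i}h_j$ is $r^{d-1}$ times a convex combination of cylinder intersections. By Lemma 4.4, term $i$ is at most $r^{d-1}\delta$. Therefore
$$\mathbb E_x\prod_ig_{v_i}(x_{-i})\le d\,r^{d-1}\delta. \tag{4}$$

We build a vertex cover at random. Choose $x\in[m]^d$ uniformly. Given $x$, take each vertex $v\in V_i$ independently with probability $1-g_v(x_{-i})$. Then add one vertex from each edge that is still uncovered.

The expected number of vertices taken in the first stage is bounded by (3). There are at most $r^d$ edges, and (4) bounds the probability that a given edge needs the second stage. Thus
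$$\tau(H)\le\frac{r|L|}{m^{d-1}}+dr\delta+d\,r^{2d-1}\delta\le\frac{r|L|}{m^{d-1}}+\varepsilon.\qquad\square$$

**Theorem 4.6** *(Simulation Theorem) Fix $d\ge3$ and a rational $\varepsilon\in(0,1)$. Given a $d$-partite hypergraph $H$, we can compute in randomized polynomial time a set $P_H\subseteq[m]^d$ and a number $W>0$ such that, with probability at least $0.9$,*
$$(1-\varepsilon)\,W\tau(H)\le\mathrm{LC}(P_H)\le(1+\varepsilon)\,W\tau(H).$$

**Proof.** Let $W=m^{d-1}/r$. The grid has polynomially many points, so the construction takes polynomial time. By Lemma 4.3, it suffices to consider a good coloring.

By (2), each color class has at most $(1+\varepsilon)W$ lines. The classes of a minimum vertex cover therefore give the upper bound. The lower bound follows from Lemma 4.5, since $\tau(H)\ge1$. □

## 5 A lower bound for □MBTSP

To pass from line covers to tours without losing a constant factor, we need instances in which an optimal cover can be traversed at about one bend per line. We obtain them by arranging many copies of a given instance, with the axes permuted. The arrangement does not depend on the cover. The paths through it are staircases, like those that Stein and Wagner [20] use for monotone point sets.

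**Lemma 5.1** *(Staircase Lemma) Fix $d\ge3$ and $\varepsilon>0$. There is a constant $Q\geq 2$ with the following property. Given a nonempty set $P\subseteq[m]^d$, where $m\ge2$, we can compute in polynomial time a set $P'\subset\mathbb Z^d$ such that*
$$Q\cdot\mathrm{LC}(P)\le\mathrm{OPT}(P')\le(1+\varepsilon)\,Q\cdot\mathrm{LC}(P).$$

**Proof.** Choose a prime $R\ge2\cdot d!$ and a multiple $M$ of $R$ with $M\ge(d+6)R/\varepsilon$. Let
$$S=\{a\in\mathbb Z^d:\ a_1,\dots,a_{d-1}\in[M],\ \ a_1+\dots+a_d=0\}.$$
The *cell* of $a\in S$ is the box $ma+[1,m]^d$. Its *residue* is $\sum_i i\,a_i \bmod R$.

For $i\ne j$, an *$(i,j)$-diagonal* is a nonempty set of the form $S\cap(a+\mathbb Z(e_i-e_j))$. It is a run of consecutive steps of $e_i-e_j$, and each step changes the residue by $i-j\not\equiv0\pmod R$. Hence any two given residues occur alternately along a diagonal.

The first element of an $(i,j)$-diagonal has $a_i=1$ with $i<d$, or $a_j=M$ with $j<d$. So there are at most $2M^{d-2}$ such diagonals. Every $(1,d)$-diagonal has $M$ elements, so each residue occurs exactly $M^{d-1}/R$ times in $S$.

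A *label* is a pair $(\sigma,\eta)$, where $\sigma$ is a permutation of $[d]$ and $\eta\in\{1,-1\}$. We let $\sigma$ act on $\mathbb R^d$ by sending $e_k$ to $e_{\sigma(k)}$. Assign different residues to the $2\cdot d!$ labels. Whenever the residue of $a$ belongs to a label $(\sigma,\eta)$, place the copy $ma+\sigma P$ in the cell of $a$. Leave the other cells empty. Let $P'$ be the union of the copies, whose number is
$$Q=2\cdot d!\,M^{d-1}/R.$$

*Lower bound.* Two elements of $S$ differ in at least two coordinates, so no line meets two cells. Therefore $\mathrm{OPT}(P')\ge\mathrm{LC}(P')=Q\cdot\mathrm{LC}(P)$.

*Upper bound.* Let $L$ be a minimum line cover of $P$. Fix $\ell\in L$, parallel to axis $k$. Each copy has a corresponding image of the segment $\ell\cap[1,m]^d$. We will cover these $Q$ segments by a few paths with $Q$ links in total.

Given a label $(\sigma,\eta)$, let $i=\sigma(k)$, and let $j\in[d]$ satisfy $j\equiv i+\eta\pmod d$. Pair this label with $(\sigma',-\eta)$, where $\sigma'$ is $\sigma$ followed by the transposition of $i$ and $j$. Since $\sigma'(k)=j$, the same rule applied to $(\sigma',-\eta)$ returns $(\sigma,\eta)$. So the labels fall into $d!$ pairs.

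Consider one such pair and one $(i,j)$-diagonal. The line $\sigma\ell$ is parallel to axis $i$, and $\sigma'\ell$ is parallel to axis $j$. They agree in every coordinate outside $\{i,j\}$, and so do the elements of the diagonal. Hence the segments in the cells of the diagonal that carry these two labels all lie in one plane. They are alternately parallel to axes $i$ and $j$.

Along the diagonal, the ranges of $x_i$ in the cells are disjoint and increasing, and the ranges of $x_j$ are disjoint and decreasing. The lines of two successive segments therefore meet beyond the end of the first and before the start of the second. Thus a single staircase, moving alternately in directions $e_i$ and $-e_j$, contains all these segments and has one link for each.

Doing this for all diagonals, all pairs and all $\ell\in L$ covers $P'$ with $Q|L|$ links. The number of paths is at most
$$|L|\cdot d!\cdot2M^{d-2}=Q|L|\,R/M.$$
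By Corollary 2.6, $\mathrm{OPT}(P')\le Q|L|\,(1+(d+6)R/M)\le(1+\varepsilon)Q|L|$. □

Say that $d$-Partite Vertex Cover is *$\alpha$-hard* if, given $H$ and a number $B>0$, it is NP-hard to distinguish $\tau(H)\le B$ from $\tau(H)>\alpha B$.

**Theorem 5.2** *(Guruswami, Sachdeva and Saket [14]) For $d\ge4$, $d$-Partite Vertex Cover is $\alpha$-hard whenever $1\le\alpha<\frac d2-1+\frac1{2d}$. If the Unique Games Conjecture holds, then for $d\ge3$ it is $\alpha$-hard whenever $1\le\alpha<\frac d2$.*

Vertex weights make no difference to this statement. After the usual scaling and rounding, a vertex of integer weight $w$ can be replaced by $w$ twins in the same part.

**Theorem 5.3** *Assume NP $\ne$ RP, and fix $d$ and $\rho\geq 1$. Neither □MBTSP nor □LC in $d$ dimensions has a $\rho$-approximation algorithm, even a randomized one, in either of the following cases:*

1. *$d\ge4$ and $\rho<\frac d2-1+\frac1{2d}$.*
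2. *$d\ge3$, $\rho<\frac d2$, and the Unique Games Conjecture holds.*

**Proof.** In either case, Theorem 5.2 shows that $d$-Partite Vertex Cover is $\alpha$-hard for some $\alpha>\rho$. Choose a rational $\varepsilon>0$ with $\rho(1+\varepsilon)^2<\alpha(1-\varepsilon)$.

Given $H$ and $B$, apply Theorem 4.6 and then Lemma 5.1. (If $P_H$ is empty, the simulation has failed and we answer arbitrarily.) With probability at least $0.9$, the resulting set $P'$ satisfies
$$(1-\varepsilon)\,QW\tau(H)\le\mathrm{OPT}(P')\le(1+\varepsilon)^2\,QW\tau(H).$$

Run a $\rho$-approximation algorithm for □MBTSP on $P'$. If $\tau(H)\le B$, it returns a tour with at most $\rho(1+\varepsilon)^2QWB$ links. If $\tau(H)>\alpha B$, every tour has more than $\alpha(1-\varepsilon)QWB$ links. By the choice of $\varepsilon$, we can distinguish the two cases with bounded error.

Thus NP $\subseteq$ BPP, which implies NP $=$ RP. For □LC the argument is the same, with $P_H$ in place of $P'$. □

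Theorems 3.5 and 5.3 show that, unless NP $=$ RP, the best ratio for □MBTSP lies between $d/2-1$ and $d/2+O(\log d)$. For □LC, the second case of Theorem 5.3 matches Lovász's ratio $d/2$ exactly.

Both theorems also hold for open covering paths, the version studied in [4]. Section 3 uses an optimal tour only to bound the value of (1) and the length of a spanning tree, and an optimal path gives the same bounds. The lower bound in Lemma 5.1 uses only that the links give a line cover. Finally, any tour can be opened at a bend to give a path with the same links.

**Corollary 5.4** *Under the assumptions of Theorem 5.3, and for the same values of $d$ and $\rho$, the algorithmic hypergraph Turán problem on $d$-uniform hypergraphs has no $\rho$-approximation algorithm.*

**Proof.** Represent a point $x$ by the edge $\{(1,x_1),\dots,(d,x_d)\}$. The $(d-1)$-subsets of this edge correspond to the lines through $x$. Such a subset is contained in the edge of another point exactly when the line contains that point. Hence □LC is a special case of the problem. □

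## References

[1] R. Aharoni and T. Fleiner. On a lemma of Scarf. *Journal of Combinatorial Theory, Series B*, 87, 2003.

[2] R. Aharoni, R. Holzman, and M. Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 16, 1996.

[3] E. M. Arkin, M. A. Bender, E. D. Demaine, S. P. Fekete, J. S. B. Mitchell, and S. Sethia. Optimal covering tours with turn costs. *SIAM Journal on Computing*, 35, 2005.

[4] S. Bereg, P. Bose, A. Dumitrescu, F. Hurtado, and P. Valtr. Traversing a set of points with a minimum number of turns. *Discrete & Computational Geometry*, 41, 2009.

[5] B. Chitturi and J. Pai. Minimum-link rectilinear covering tour is NP-hard in $R^4$. arXiv:1810.00529, 2018.

[6] M. Conforti, R. Hassin, and R. Ravi. Reconstructing edge-disjoint flow paths. *Operations Research Letters*, 31, 2003.

[7] D. Conlon, J. Fox, and Y. Zhao. A relative Szemerédi theorem. *Geometric and Functional Analysis*, 25, 2015.

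[8] D. Conlon and W. T. Gowers. Combinatorial theorems in sparse random sets. *Annals of Mathematics*, 184, 2016.

[9] R. Diestel and C. Thomassen. A Cantor-Bernstein theorem for paths in graphs. *American Mathematical Monthly*, 113, 2006.

[10] S. P. Fekete and D. Krupke. Covering tours and cycle covers with turn costs: hardness and approximation. arXiv:1808.04417, 2018.

[11] D. R. Gaur and B. Bhattacharya. Covering points by axis parallel lines. In *Proceedings of the 23rd European Workshop on Computational Geometry*, 2007.

[12] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn-Banach theorem. *Bulletin of the London Mathematical Society*, 42, 2010.

[13] B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 167, 2008.

[14] V. Guruswami, S. Sachdeva, and R. Saket. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. *SIAM Journal on Discrete Mathematics*, 29, 2015.

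[15] V. Guruswami and S. Sandeep. Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv:2008.07344, 2020.

[16] R. Hassin and N. Megiddo. Approximation algorithms for hitting objects with straight lines. *Discrete Applied Mathematics*, 30, 1991.

[17] M. Jiang. On covering points with minimum turns. *International Journal of Computational Geometry & Applications*, 25, 2015.

[18] L. Lovász. On minimax theorems of combinatorics (in Hungarian). *Matematikai Lapok*, 26, 1975. See [2] for an account in English.

[19] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. In *Proceedings of the 49th Annual Symposium on Foundations of Computer Science*, 2008.

[20] C. Stein and D. P. Wagner. Approximation algorithms for the minimum bends traveling salesman problem. Technical Report TR2000-367, Dartmouth College, 2000. Also in *Proceedings of IPCO*, LNCS 2081, 2001.

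[21] J. J. M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. *Journal of Algorithms*, 12, 1991.
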